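\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\newcommand{\Gap}{\operatorname{Gap}}

\title{Private Learning Beyond the Observable Boundary:\\ The Euclidean Norm Is Critical}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider offline policy learning for $d$ products under one-sided feedback, with rewards that are $L$-Lipschitz functions of the norm of the state-action vector. Each logged episode covers each product independently with probability $p$. When $d\gg\log n$, none of the $n$ episodes need cover all products at once. We show that the best policy in a class of base-stock policies can still be learned, privately and under arbitrarily dependent demand, and that the norm determines the rate. For the Euclidean norm, the minimax optimality gap per stage is
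\[
(1+o(1))\,\frac{\pi L}{2}\sqrt{\frac{1-p}{p\log n}},
\]
however large $d$ is. For the $\ell_q$ norm it has order $\min\{1,d^{1/q-1/2}/\sqrt{\log n}\}$ when $q<2$, and order $(\log n)^{-(1-1/q)}$ when $2<q<\infty$. Dimension-free learning is therefore possible exactly when $q\ge2$.
\end{abstract}

\section{Introduction}

In reinforcement learning (RL) with one-sided feedback, a logged decision also reveals what smaller decisions would have produced. Lost-sales inventory is the standard example, since sales at one stock level determine sales at every lower level. \citet{cong} extend this model to many dimensions and add differential privacy. A state-action pair counts as unobserved as soon as one coordinate crosses the observable boundary, and their guarantee pays for such pairs with a term that does not shrink with the sample size. Their structural assumption is that the reward is a Lipschitz function of the $\ell_2$ norm of the pair. They select $\ell_2$ from the family of $\ell_q$ norms as a matter of convenience.

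In logged data the boundary usually varies between episodes. For one product this helps: if a fraction $p$ of the episodes is stocked high enough, the effective sample size is $np$ \citep{han}. For $d$ products stocked independently, the same reasoning leaves $np^d$ episodes, which is typically none. Every product is seen often, but the whole vector is never seen. An additive reward needs only the marginals, whereas a radial reward depends on the joint law. We therefore ask: \emph{can a radial reward be learned at points that lie outside the observable boundary of every episode, and does the choice of norm matter?}

Both answers are yes, and $\ell_2$ is the critical norm. For intuition, suppose that $N$ products have one unit left over and that $N'\sim\operatorname{Bin}(N,p)$ of them are seen. The plug-in estimate $(N'/p)^{1/q}$ of the norm fluctuates on the scale $N^{1/q-1/2}$, which stays bounded exactly when $q\ge2$. At $q=2$ the problem resembles Gaussian deconvolution with noise variance $(1-p)/(4p)$.

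\medskip\noindent\textbf{Technical Innovations.}
A central limit theorem does not justify this picture. The noise depends on the unseen vector, it need not be close to Gaussian, and deconvolution magnifies errors by a power of $n$. We work instead with an exactly unbiased estimator of band-limited radial functions. We bound its variance by the Gaussian one, up to a factor polynomial in the bandwidth, uniformly over all vectors and dimensions. The key step writes a sum of mixed differences over all $k$-subsets in terms of the probability that exactly $k$ exponential clocks have rung. The matching lower bound conditions a P\'olya urn on a residue class. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering\small
\begin{tabular}{llcl}
\toprule
Literature & Setting & Private & Error per stage\\
\midrule
\citet{han} & one product & no & $\tilde\Theta((np)^{-1/2})$\\
\citet{cong} & $\ell_2$, one fixed boundary & yes & has a non-vanishing term\\
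Importance weighting & any reward, evaluation & no & $O((np^d)^{-1/2})$\\
\citet{psw} & $\ell_\infty$, binary, evaluation & no & $\tilde\Theta(n^{-\kappa/2})$\\
\midrule
\textbf{This paper} & $\ell_q$, $1\le q<2$ & yes & $\Theta(\min\{1,d^{1/q-1/2}/\sqrt{\log n}\})$\\
& $\ell_2$ & yes & $(1+o(1))\frac{\pi L}{2}\sqrt{\beta/\log n}$\\
& $\ell_q$, $2<q<\infty$ & yes & $\Theta((\log n)^{-(1-1/q)})$\\
\bottomrule
\end{tabular}
\caption{Learning from censored coordinates, with $\beta=(1-p)/p$ and $\kappa=\min\{1,1/\beta\}$. The cited works use their own observation models. The last three rows hold in the regime~\eqref{regime}.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Our Contributions.}
\begin{itemize}
\item \textbf{Problem Formulation:} We replace joint coverage of a policy by coverage of each product separately, and place no restriction on the dependence among demands.
\item \textbf{Algorithm:} We give \texttt{ROPE} (\underline{R}adial \underline{O}ne-sided \underline{P}rivate \underline{E}xtrapolation), which learns from partly covered episodes and satisfies $\rho$-zCDP.
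\item \textbf{Theoretical Guarantees:} We determine the minimax gap with its exact constant for $\ell_2$, and its order for every other finite $q$ (Theorem~\ref{thm:main}). The lower bounds also apply to non-private learners. For band-limited rewards, \texttt{ROPE} attains the rate $n^{-1/2}$.
\end{itemize}

\noindent\textbf{Related Work.}
One-sided feedback in RL was studied by \citet{gong}, and private offline RL by \citet{qiao}. Recent sharp results for censored inventory data include \citet{han}, \citet{qin} and \citet{kumar}. They do not address rewards that couple many separately censored products. Our benchmark, the best base-stock policy under dependent demand, follows \citet{xie}.

The closest mathematical work is on lossy population recovery \citep{dvir,moitra,psw}, where one estimates the probability of the all-zero string from randomly erased samples. This is the binary $\ell_\infty$ case of our problem, and our bound for $q=\infty$ is a direct consequence of \citet{psw}. The unbiased correction for erasures is also standard; see \citet{dvir} and, for polynomial losses, the recent preprint \citet{erasures}. Our contribution to it is the variance bound for radial functions.

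Three further ideas are borrowed. Estimating a best approximation without bias is the method of \citet{lepski} and \citet{cai}. Logarithmic rates for Gaussian deconvolution, with oscillating alternatives as lower bounds, appear in \citet{fan} and \citet{dedecker}. The passage from $\ell_q$ to $\ell_\infty$ by max-stability comes from streaming algorithms \citep{andoni}.

\medskip\noindent\textbf{Notation.}
We write $[d]=\{1,\dots,d\}$, $\ii=\sqrt{-1}$ and $u_A=\sum_{i\in A}u_i$. The operations $\wedge$, $\vee$ and $(\cdot)^+$ act coordinatewise, and logarithms are natural. Throughout, $p\in(0,1)$, $\beta=(1-p)/p$ and $\kappa=\min\{1,1/\beta\}$. The class $\mathcal B_\omega$ consists of the even entire functions of exponential type at most $\omega$ that are real and bounded on $\R$. We call them band-limited, and $\|G\|_\infty$ is the supremum over $\R$.

\section{Preliminaries}

\subsection{Multi-dimensional Inventory Control with One-Sided Feedback}

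There are $d$ products and $H\ge2$ stages. The demand array $D\in[0,1]^{H\times d}$ has an arbitrary unknown law $P$. A base-stock policy is an array $y\in[0,1]^{H\times d}$. Starting from $s_1=0$, it produces the orders and inventories
\[
a_h=(y_h-s_h)^+,\qquad s_{h+1}=(s_h+a_h-D_h)^+.
\]
With $b_h=(s_h,a_h)$ and known rewards $r_h$, its value is $v^y=\E\sum_{h=1}^H r_h(b_h)$. The first reward is deterministic, so only $H-1$ stages have to be learned.

\paragraph{One-Sided Feedback.}
The dataset consists of $n$ independent copies of $(\lambda,D\wedge\lambda)$. The observable boundary $\lambda\in[0,1]^{H\times d}$ is independent of $D$. Its $d$ columns, one per product, are independent and have known laws.

Under policy $y$, the stock $s_{h,i}+a_{h,i}$ is at most $\bar y_{h,i}=\max_{t\le h}y_{t,i}$. This motivates the following definition.

\begin{definition}[Product-wise Coverage]
An episode \emph{covers} product $i$ for $y$ if $\lambda_{h,i}\ge\bar y_{h,i}$ for all $h$. Let $p_i(y)$ be the probability of this event. The policy is \emph{$p$-covered} if $p_i(y)\ge p$ for every $i$.
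\end{definition}

The trajectory of a covered product under $y$ can be replayed exactly, with $D\wedge\lambda$ in place of $D$.

\paragraph{Objective.}
The learner is given a class $\Pi$ of at most $K$ policies, all $p$-covered, and outputs $\hat y\in\Pi$. Its optimality gap is
\[
\Gap=\max_{y\in\Pi}v^y-\E v^{\hat y}.
\]

\subsection{Differential Privacy}

\begin{definition}[$\rho$-zCDP; \citealp{bun}]
An algorithm is $\rho$-zCDP if, whenever two datasets differ in one episode, the R\'enyi divergence of order $t$ between its two output laws is at most $\rho t$ for all $t>1$.
\end{definition}

We allow $\rho=\infty$, meaning no privacy constraint. The class size and the privacy budget enter our bounds only through
\[
\Lambda=(1+\rho^{-1/2})\log(2K).
\]

\section{Private Learning Beyond the Observable Boundary}

\subsection{Design Overview}

Algorithm~\ref{alg} has three steps.
\begin{itemize}
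\item \textbf{Step 1: Replay.} For each episode and policy, keep each covered product with probability $p/p_i(y)$ and replay it. The kept set $\cO$ contains each product independently with probability exactly $p$, and is independent of $D$.
\item \textbf{Step 2: Extrapolation.} Estimate each stage's reward from the products in $\cO$.
\item \textbf{Step 3: Private Selection.} Clip and average the estimates, and apply the exponential mechanism \citep{mcsherry}.
\end{itemize}

\subsection{Key Ingredients}

\paragraph{Scores.}
Fix a policy and a stage. For $q<\infty$ put $u_i=s_{h,i}^q+a_{h,i}^q$ and $S=\sum_iu_i$, so that $\|b_h\|_q=S^{1/q}$. For $q=\infty$ put $u_i=s_{h,i}\vee a_{h,i}$. In both cases $u\in[0,1]^d$, and a radial reward is a function $\Phi(u)$.

An \emph{$(\eta,B)$-score} for $\Phi$ is a function $Z$ of $\cO$, of $(u_i)_{i\in\cO}$ and of independent coins such that
\[
|\E Z-\Phi(u)|\le\eta\quad\text{and}\quad\E Z^2\le B\qquad\text{for every fixed }u\in[0,1]^d.
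\]
Because this holds for every $u$, no assumption on $P$ is needed.

\paragraph{Band-limited Extrapolation.}
For $G\in\mathcal B_\omega$, our score for $G(\sqrt S)$ is
\begin{equation}\label{score}
Z_G=\sum_{A\subseteq\cO}p^{-|A|}(-\beta)^{|\cO|-|A|}\,G(\sqrt{u_A}).
\end{equation}
For $q\le2$ we apply it to a band-limited approximation of the reward, with $\omega$ of order $\sqrt{\log n}$.

\paragraph{Small Norms.}
For $2<q<\infty$ we use~\eqref{score} only for the part of the reward that varies on $S\ge\log n$. For the rest, we perturb the numbers $\log u_i$ by Gumbel noise, estimate the law of their maximum by population recovery, and remove the noise by deconvolution. Appendix~\ref{app:upper} gives the formulas.

\begin{algorithm}[t]
\caption{Radial One-sided Private Extrapolation (\texttt{ROPE})}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$ episodes, class $\Pi$, budget $\rho$, an $(\eta,B)$-score for each of $r_2,\dots,r_H$
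\STATE $T\leftarrow\sqrt{Bn/\Lambda}$
\FOR{$y\in\Pi$}
\FOR{each episode $\tau\in[n]$}
\STATE Draw $\cO$ as in Step 1 and replay its products under $y$
\STATE $Z_y^\tau\leftarrow$ the average of the $H-1$ scores, clipped to $[-T,T]$
\ENDFOR
\STATE $\hat v^y\leftarrow r_1(0,y_1)+\frac{H-1}{n}\sum_\tau Z_y^\tau$
\ENDFOR
\STATE \textbf{Output:} $y$ with probability proportional to $\exp\big(\frac{\sqrt{2\rho}\,n\,\hat v^y}{4T(H-1)}\big)$, or a maximizer of $\hat v^y$ if $\rho=\infty$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

For $q=2$ the following condition is Assumption~1 of \citet{cong}.

\begin{assumption}\label{asp}
For some $q\in[1,\infty]$ and all $h$, we have $r_h(b)=g_h(\|b\|_q)$, where $g_h:[0,\infty)\to[0,1]$ is $L$-Lipschitz.
\end{assumption}

Our first result controls the score~\eqref{score}. Its coefficients can be exponentially large in $d$, yet its variance is bounded independently of $d$.

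\begin{theorem}[Dimension-Free Variance Bound]\label{thm:var}
Let $\omega\ge1$ and $G\in\mathcal B_\omega$. For every $d$ and every $u\in[0,1]^d$,
\[
\E Z_G=G(\sqrt S),\qquad\E Z_G^2\le\|G\|_\infty^2\,V(\omega),
\]
where $V(\omega)=101\,(1+\beta\omega^2/4)^3\log(e\omega)\,e^{\beta\omega^2/4}$.
\end{theorem}

The factor $e^{\beta\omega^2/4}$ is exactly the cost of removing Gaussian noise of variance $\beta/4$ at frequency $\omega$.

We now define the minimax gap per stage,
\[
\cR_q=\frac1{H-1}\ \sup_{(g_h),\ \text{law of }\lambda,\ \Pi}\ \ \inf_{\rho\text{-zCDP learners}}\ \ \sup_P\ \Gap,
\]
where the first supremum ranges over all known ingredients that satisfy the conditions above. We fix $p$, $q$ and $L>0$ and let $n\to\infty$. The parameters $d,K,\rho,H$ may vary with $n$, subject to
\begin{equation}\label{regime}
d/\log n\to\infty,\qquad K\to\infty,\qquad\Lambda=n^{o(1)}.
\end{equation}
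There is no upper limit on $d$ or $H$.

\begin{theorem}\label{thm:main}
(1) Algorithm~\ref{alg} is $\rho$-zCDP.

(2) Let $q=2$ and $\omega\ge1$. If each $x\mapsto g_h(|x|)$ is uniformly within $\eta$ of a member of $\mathcal B_\omega$, then Algorithm~\ref{alg} with the scores~\eqref{score} satisfies, for all $n$ and $d$,
\[
\Gap\le(H-1)\Big(2\eta+8(1+\eta)\sqrt{V(\omega)\Lambda/n}\Big).
\]
Under Assumption~\ref{asp} one can always take $\eta=\pi L/(2\omega)$.

(3) In the regime~\eqref{regime},
\[
\cR_q=
\begin{cases}
\Theta\big(\min\{1,\ d^{1/q-1/2}/\sqrt{\log n}\}\big),&1\le q<2,\\[1mm]
(1+o(1))\,\dfrac{\pi L}{2}\sqrt{\dfrac{1-p}{p\log n}},&q=2,\\[3mm]
\Theta\big((\log n)^{-(1-1/q)}\big),&2<q<\infty,
\end{cases}
\]
and $\cR_\infty\le n^{-\kappa/2+o(1)}$. Implied constants depend only on $p,q,L$. Algorithm~\ref{alg} attains the upper bounds, and the lower bounds hold without privacy.
\end{theorem}

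\paragraph{Quality of the Bound.}
For $q=2$, a per-stage gap $\alpha$ corresponds to $\log n\sim\pi^2L^2\beta/(4\alpha^2)$. The radial assumption thus removes the factor $p^{-d}$, at a price that is exponential in $\alpha^{-2}$. Privacy does not affect even the leading constant.

Smoother rewards are much cheaper. For a band-limited reward such as $\sin^2\|b\|_2$, part (2) applies with $\eta=0$. A total gap $\alpha$ then needs only $O((1+\rho^{-1/2})H^2\alpha^{-2}\log(2K))$ episodes, with a constant that depends on $p$ and $\omega$ alone.

\paragraph{Remark.}
The upper bounds extend to the class of all $p$-covered base-stock policies. Rounding $y$ down to multiples of $1/(dn)$ preserves coverage. It moves each inventory by at most $1/(dn)$ and each order by at most $2/(dn)$, so it changes $v^y$ by at most $3LH/n$. We may therefore take $\log K=dH\log(dn+1)$, which is compatible with~\eqref{regime} when $dH(1+\rho^{-1/2})=n^{o(1)}$.

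Some restriction on the benchmark is necessary, however. A policy that reacts to all products jointly cannot be replayed from a subset of them.

\begin{proposition}\label{prop}
Let $H=4$, $L=1$ and $q\in[1,\infty]$. Let $\lambda_{h,i}=M_i$ with independent $M_i\sim\operatorname{Bernoulli}(p)$. There are rewards satisfying Assumption~\ref{asp} for which every learner, under some demand law, falls short of the best non-anticipating policy by at least $\frac14-\frac34np^d$. Here all policies keep each stock level in $[0,1]$.
\end{proposition}

\section{Conclusion}

Radial rewards can be learned outside the observable boundary of every logged episode, at a dimension-free rate exactly when $q\ge2$. At $q=2$ the minimax gap is given by Favard's constant $\pi/2$ and the odds of censoring. These results are statistical: \texttt{ROPE} enumerates $\Pi$, and we make no claim of computational efficiency. The lower bounds use worst-case rewards and policy classes. The exact constants for $q\ne2$, and the rates for general symmetric norms, remain open.

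\appendix

\section{Supporting Lemmas}

We quote two known results. The first is Krein's version on the real line of Favard's theorem, together with the Phragm\'en--Lindel\"of bound.

\begin{lemma}[{\citealp[Chapter V]{akhiezer}; \citealp[Theorem 6.2.4]{boas}}]\label{lem:favard}
Let $\omega>0$. (a) Every bounded, even, $L$-Lipschitz $f:\R\to\R$ is uniformly within $\pi L/(2\omega)$ of some $G\in\mathcal B_\omega$. (b) Every $G\in\mathcal B_\omega$ satisfies $|G(z)|\le\|G\|_\infty e^{\omega|\operatorname{Im}z|}$ on $\mathbb C$.
\end{lemma}

Evenness in (a) is obtained by averaging $G(z)$ and $G(-z)$.

\begin{lemma}[{\citealp[equations (16)--(20) and Proposition 9]{psw}}]\label{lem:psw}
For every $d$ and $t\in(0,1)$ there is $\psi:\{0,\dots,d\}\to\R$ with $|\psi|\le t^{\kappa-1}$ and
\[
\big|\E\,\psi(\operatorname{Bin}(N,p))-\mathbf 1\{N=0\}\big|\le t^\kappa\qquad\text{for }0\le N\le d.
\]
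\end{lemma}

\section{Proof of Theoretical Results}

\subsection{Proof of the Privacy and Selection Guarantees}

\begin{lemma}\label{lem:select}
Algorithm~\ref{alg} is $\rho$-zCDP. With $(\eta,B)$-scores it satisfies
\[
\Gap\le(H-1)\big(2\eta+8\sqrt{B\Lambda/n}\big).
\]
\end{lemma}

\begin{proof}
Fix the auxiliary coins, which are independent of the data. Replacing one episode changes each $\hat v^y$ by at most $2T(H-1)/n$. The exponential mechanism is therefore $\sqrt{2\rho}$-differentially private \citep{mcsherry}, and it remains so after averaging over the coins. Pure $\epsilon$-privacy implies $\epsilon^2/2$-zCDP \citep{bun}.

Since $\cO$ is independent of $D$, we may apply the definition of a score conditionally on $D$. The unclipped average of the scores has mean within $\eta$ of $(v^y-r_1(0,y_1))/(H-1)$. By convexity its second moment is at most $B$. Clipping moves the mean by at most $B/(4T)$, because $(|z|-T)^+\le z^2/(4T)$. Bernstein's maximal inequality \citep[Chapter 2]{blm} now gives
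\[
\frac{\E\max_y|\hat v^y-v^y|}{H-1}\le\eta+\frac B{4T}+\sqrt{\frac{2B\log(2K)}n}+\frac{2T\log(2K)}{3n}.
\]
Sampling with weights $e^{\theta\hat v^y}$ loses at most $(\log K)/\theta$ in expectation against $\max_y\hat v^y$. Here this loss is at most $2\sqrt2\,(H-1)T\Lambda/n$. The gap is at most this loss plus $2\E\max_y|\hat v^y-v^y|$. Substituting $T=\sqrt{Bn/\Lambda}$ gives the claim, since $\frac12+2\sqrt2+\frac43+2\sqrt2<8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}

We may assume $\|G\|_\infty=1$. Since $G$ is even, $F(z)=G(\sqrt z)$ is entire.

\begin{lemma}\label{lem:deriv}
For $s\ge0$ and $k\ge1$,
\[
F^{(k)}(s)^2\le e^3k\,(\omega^2/4)^k\,(s+\omega^{-2})^{-k}.
\]
\end{lemma}

\begin{proof}
Put $\sigma=s+\omega^{-2}$. If $z=(x+\ii x')^2$ with $x,x'$ real, then
\[
|z-\sigma|^2=(x^2+x'^2-\sigma)^2+4\sigma x'^2\ge4\sigma x'^2.
\]
On the circle $|z-s|=R$ with $R=2k\sqrt\sigma/\omega$, it follows that
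\[
\omega|x'|\le\frac{\omega(R+\omega^{-2})}{2\sqrt\sigma}\le k+\frac12.
\]
Lemma~\ref{lem:favard}(b) and Cauchy's estimate give $|F^{(k)}(s)|\le k!\,R^{-k}e^{k+1/2}$. Apply $k!\le e\sqrt k\,(k/e)^k$ and square.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
\emph{Orthogonal expansion.} Let $M_i=\mathbf 1\{i\in\cO\}$ and consider the multilinear polynomial
\[
f(z)=\sum_{A\subseteq[d]}F(u_A)\prod_{i\in A}z_i\prod_{i\notin A}(1-z_i).
\]
Since $1-1/p=-\beta$, we have $Z_G=f(M/p)$. Expanding $f$ at the all-one vector gives
\[
Z_G=\sum_{A\subseteq[d]}\Delta_A\prod_{i\in A}\Big(\frac{M_i}p-1\Big),\qquad
\Delta_A=\sum_{A'\subseteq A}(-1)^{|A'|}F(S-u_{A'}).
\]
The variables $M_i/p-1$ are independent, with mean $0$ and variance $\beta$. Hence
\begin{equation}\label{parseval}
\E Z_G=F(S),\qquad\E Z_G^2=F(S)^2+\sum_{k\ge1}\beta^k\sum_{|A|=k}\Delta_A^2.
\end{equation}

\emph{Exponential clocks.} For $|A|=k\ge1$ let $U_A=\prod_{i\in A}[0,u_i]$. Then
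\[
\Delta_A=\int_{U_A}F^{(k)}\Big(S-\sum_{i\in A}x_i\Big)\,dx.
\]
The box $U_A$ has volume at most $1$, so by Cauchy--Schwarz $\Delta_A^2$ is at most the integral of the squared integrand. We bound that integral by Lemma~\ref{lem:deriv} and the two identities
\[
\sigma^{-k}=\int_0^\infty\frac{t^{k-1}e^{-t\sigma}}{(k-1)!}\,dt,\qquad
\int_{U_A}e^{-t(S-\sum x_i)}dx=t^{-k}\prod_{i\in A}(1-e^{-tu_i})\prod_{i\notin A}e^{-tu_i}.
\]
Give product $i$ an independent exponential clock of rate $u_i$. The two products on the right form the probability that exactly the clocks in $A$ have rung by time $t$. If $N_t$ counts the clocks that have rung, summing over $A$ yields
\begin{equation}\label{clocks}
\sum_{|A|=k}\Delta_A^2\le\frac{e^3k\,(\omega^2/4)^k}{(k-1)!}\,I_k,\qquad
I_k=\int_0^\infty\Prob(N_t=k)\,e^{-t/\omega^2}\,\frac{dt}t.
\end{equation}

\emph{The integral.} The range $t\ge1$ contributes at most $1+2\log\omega$. For $t\le1$ we have $(1-e^{-1})tS\le\E N_t\le tS$. Therefore $\Prob(N_t=k)\le tS$, and also
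\[
\Prob(N_t=k)\le e^k\,\E e^{-N_t}\le e^{k-(1-e^{-1})\E N_t}\le e^{k-tS/3}.
\]
The range $t\le1$ thus contributes at most
\[
\int_0^\infty\min\{x,1,e^{k-x/3}\}\,\frac{dx}x\le2+\log(3k).
\]
Altogether $I_k\le5k\log(e\omega)$. With $\mu=\beta\omega^2/4$, equations~\eqref{parseval} and~\eqref{clocks} give
\[
\E Z_G^2\le1+5e^3\log(e\omega)\sum_{k\ge1}\frac{k^3\mu^k}{k!}
=1+5e^3\log(e\omega)(\mu^3+3\mu^2+\mu)e^\mu\le V(\omega).\qedhere
\]
\end{proof}

\subsection{Proof of the Upper Bounds in Theorem~\ref{thm:main}}\label{app:upper}

Part (1) is contained in Lemma~\ref{lem:select}. In part (2), the approximants are bounded by $1+\eta$, so Theorem~\ref{thm:var} provides $(\eta,(1+\eta)^2V(\omega))$-scores. Lemmas~\ref{lem:select} and~\ref{lem:favard}(a) finish that part. For part (3), fix a stage and write $g=g_h$.

\paragraph{The case $q=2$.}
Fix $\gamma\in(0,1)$ and choose $\omega$ so that $\beta\omega^2/4=(1-\gamma)\log n$. Part (2) gives
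\[
\cR_2\le\frac{\pi L}{2}\sqrt{\frac{\beta}{(1-\gamma)\log n}}+n^{-\gamma/2+o(1)}.
\]
Let $n\to\infty$ and then $\gamma\to0$.

The same construction with $\gamma=1/2$ gives a fact that we use twice. If $f:\R\to[0,1]$ is even and $L'$-Lipschitz with $L'=O(\sqrt{\log n})$, then
\begin{equation}\label{generic}
f(\sqrt S)\text{ has an }\big(O(L'/\sqrt{\log n}),\ n^{1/2+o(1)}\big)\text{-score}.
\end{equation}
For such a score, the term $\sqrt{B\Lambda/n}$ in Lemma~\ref{lem:select} is $n^{-1/4+o(1)}$ and is negligible.

\paragraph{The case $q<2$.}
We always have $\cR_q\le1$, so assume $d^{1/q-1/2}\le\sqrt{\log n}$. Apply~\eqref{generic} to $f(x)=g\big((|x|\wedge\sqrt d)^{2/q}\big)$, for which $L'\le2Ld^{1/q-1/2}$.

\paragraph{The case $q=\infty$.}
Let $\chi$ be absolutely continuous with $\chi'\in L^1(\R)$, and let $x_1,\dots,x_d\in[-\infty,\infty)$. Then
\[
\chi(\max_ix_i)=\chi(+\infty)-\int\chi'(v)\,\mathbf 1\{\text{no }x_i\text{ exceeds }v\}\,dv.
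\]
By Lemma~\ref{lem:psw}, the statistic
\begin{equation}\label{maxscore}
\chi(+\infty)-\int\chi'(v)\,\psi\big(\#\{i\in\cO:x_i>v\}\big)\,dv
\end{equation}
has bias at most $\|\chi'\|_1t^\kappa$ and absolute value at most $|\chi(+\infty)|+\|\chi'\|_1t^{\kappa-1}$. Take $x_i=u_i$, $\chi(v)=g(v^+\wedge1)$ and $t=n^{-1/2}$. Lemma~\ref{lem:select} gives $\cR_\infty=O(\sqrt\Lambda\,n^{-\kappa/2})$.

\paragraph{The case $2<q<\infty$.}
Let $R=(\log n)^{1/q}$ and split
\[
g(r)=g(r\vee R)+g(r\wedge R)-g(R).
\]
The function $x\mapsto g(|x|^{2/q}\vee R)$ has Lipschitz constant at most $L(\log n)^{1/q-1/2}$. By~\eqref{generic}, the first term has a score with bias $O(R/\log n)$.

The second term equals $\varphi(\log S)$, where $\varphi(v)=g(e^{v/q}\wedge R)$. Both $\|\varphi'\|_\infty$ and $\|\varphi'\|_1$ are at most $LR$. Let $W,W_1,\dots,W_d$ be independent standard Gumbel variables and put $x_i=\log u_i+W_i$. Then $\max_ix_i$ has the law of $\log S+W$, and $\E e^{\ii\xi W}=\Gamma(1-\ii\xi)$.

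Fix a smooth even real function $\phi$ supported in $[-1,1]$ with $\phi(0)=1$. For $\nu\ge1$ define
\[
k(v)=\frac1{2\pi}\int\phi(\xi/\nu)e^{\ii\xi v}d\xi,\qquad
\tilde k(v)=\frac1{2\pi}\int\frac{\phi(\xi/\nu)}{\Gamma(1-\ii\xi)}e^{\ii\xi v}d\xi.
\]
These are real Schwartz functions with integral $1$. They satisfy $\E\tilde k(v+W)=k(v)$ and $\int|vk(v)|\,dv=O(1/\nu)$. By Stirling's formula, $1/\Gamma(1-\ii\xi)$ and its derivative are $O(e^{1.6|\xi|})$. Cauchy--Schwarz and Plancherel's theorem then give
\[
\|\tilde k\|_1=O\big(\|\tilde k\|_2+\|v\tilde k\|_2\big)=O(e^{2\nu}).
\]
Set $\chi=\varphi*\tilde k$. Then $\chi(+\infty)=g(R)$ and $\|\chi'\|_1=O(Re^{2\nu})$. For $S>0$,
\[
\E\chi(\max_ix_i)=(\varphi*k)(\log S)=\varphi(\log S)+O(R/\nu).
\]
For $S=0$ the left side is $\chi(-\infty)=g(0)$, with no error.

Now use~\eqref{maxscore} conditionally on the $W_i$, with $t=n^{-1/4}$ and $\nu=(\kappa/16)\log n$. The total bias is $O(R/\log n)+O(Rn^{-\kappa/8})$, and the absolute value is $O(Rn^{1/4})$. Adding the two scores and subtracting $g(R)$ gives a score with $\eta=O((\log n)^{1/q-1})$ and $B=n^{1/2+o(1)}$. Lemma~\ref{lem:select} completes the proof.\qed

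\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:main}}

Let $X$ be a random vector in $\{0,1\}^m$ and put $N=\sum_iX_i$. Let $Y$ be obtained from $X$ by erasing each coordinate independently with probability $1-p$. For an integer $j\ge1$ define
\[
\zeta=\sum_{l=1}^{2j-1}\Big(\E\big|\E[e^{\ii\pi lN/j}\mid Y]\big|^2\Big)^{1/2}.
\]
When $\zeta$ is small, $Y$ carries little information about $N$ modulo $2j$.

\begin{lemma}\label{lem:reduce}
If $\zeta\le1/2$, then $\Prob(N\equiv j\bmod2j)\ge1/(4j)$, and for every integer $2\le J\le\min\{K,d/m\}$,
\[
\cR_q\ge\Big(1-\frac1J-3\sqrt n\,\zeta\Big)\,
\E\Big[\min\Big\{1,\frac{Lj}q(N+j)^{1/q-1}\Big\}\ \Big|\ N\equiv j\bmod2j\Big].
\]
\end{lemma}

\begin{proof}
\emph{Two close laws.} For $e\in\{0,1\}$, Fourier inversion modulo $2j$ gives
\[
w_e(Y):=2j\,\Prob(N\equiv ej\bmod2j\mid Y)=1+\sum_{l=1}^{2j-1}(-1)^{el}\,\E[\exp(\ii\pi lN/j)\mid Y].
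\]
Thus $\|w_e-1\|_{L^2}\le\zeta$ and $\E w_e\ge1/2$, which proves the first claim. Let $Q_e$ and $Q'_e$ be the laws of $X$ and $Y$ given $N\equiv ej\bmod2j$. The density of $Q'_e$ with respect to the law of $Y$ is $w_e/\E w_e$. Its $\chi^2$ divergence from that law, and hence its Kullback--Leibler divergence, is at most $4\zeta^2$. By Pinsker's inequality and the triangle inequality, the $n$-fold products of $Q'_0$ and $Q'_1$ are within $2\sqrt{2n}\,\zeta\le3\sqrt n\,\zeta$ in total variation.

\emph{The reward.} Let $g_1=0$, and for $h\ge2$ let $g_h$ be
\[
g(r)=\min\big\{1,\ L\operatorname{dist}\big(r,\{(2jl)^{1/q}:l=0,1,2,\dots\}\big)\big\}.
\]
Under $Q_0$ we have $g(N^{1/q})=0$. Under $Q_1$, concavity shows that the distance equals $(N+j)^{1/q}-N^{1/q}$, which is at least $\frac jq(N+j)^{1/q-1}$. So $\Delta=\E_{Q_1}g(N^{1/q})$ is at least the conditional expectation in the statement.

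\emph{The instance.} Choose $J$ disjoint blocks of $m$ products. Policy $y^c$, for $c\in[J]$, stocks one unit of each product of block $c$ at stage $1$, and its other entries are zero. Let $\lambda_{h,i}=M_i$ with independent $M_i\sim\operatorname{Bernoulli}(p)$, so every $y^c$ is $p$-covered. The first-stage demand on block $c$ is $\mathbf 1-X^c$, where $X^1,\dots,X^J$ are independent. All other demands are zero. Policy $y^c$ then earns $g(\|X^c\|_q)$ at every stage $h\ge2$. An episode shows only the erased versions of the $X^c$, together with independent noise.

Under $P_0$, let every $X^c$ have law $Q_0$. Under $P_c$, change the law of $X^c$ alone to $Q_1$. For any learner, some $y^c$ is selected with probability at most $1/J$ under $P_0$. It is then selected with probability at most $1/J+3\sqrt n\,\zeta$ under $P_c$. Under $P_c$ this policy has value $(H-1)\Delta$, and the others have value $0$.
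\end{proof}

\paragraph{The case $q\ne2$.}
Let $X$ be uniform on $\{0,1\}^m$, with
\[
m\ge\frac{2\log n}{1-p},\qquad j=\Big\lfloor\sqrt{\frac{(1-p)m}{2\log n}}\Big\rfloor\ge1.
\]
Each erased coordinate contributes a factor $|\cos(t/2)|$ to $|\E[e^{\ii tN}\mid Y]|$, and each observed coordinate contributes $1$. Hence
\[
\E\big|\E[e^{\ii tN}\mid Y]\big|^2=\big(1-(1-p)\sin^2(t/2)\big)^m.
\]
For $1\le l\le j$ we have $\sin(\pi l/(2j))\ge l/j$. The terms $l$ and $2j-l$ of $\zeta$ are equal, so $\zeta\le2\sum_{l\ge1}n^{-l^2}\le4/n$. Lemma~\ref{lem:reduce}, with $J=2$ and $N+j\le2m$, gives
\[
\cR_q=\Omega\big(\min\{1,\ m^{1/q-1/2}/\sqrt{\log n}\}\big).
\]
For $q<2$ take $m=\lfloor d/2\rfloor$. For $2<q<\infty$ take $m=\lceil2\log n/(1-p)\rceil$. By~\eqref{regime}, both choices are admissible for large $n$.

\paragraph{The case $q=2$.}
Independent coordinates lose a constant factor here, because they concentrate $N$ too tightly. We use an exchangeable law instead. Fix $\gamma\in(0,1/2)$ and put $\theta=\gamma^2/2$. Draw
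\[
\vartheta\sim\operatorname{Beta}\big(\gamma\theta m,\ \gamma(1-\theta)m\big),
\]
and given $\vartheta$ let the $X_i$ be independent $\operatorname{Bernoulli}(\vartheta)$. Below, $c$ and $C$ denote positive constants that depend only on $p$ and $\gamma$.

\emph{A typical event.} Let $N_1,N_0,N_*$ count the ones, zeros and erasures in $Y$, and put
\[
A_1=\gamma\theta m+N_1,\qquad A_0=\gamma(1-\theta)m+N_0,\qquad
r=\frac{N_*}{N_*+A_0+A_1}=\frac{N_*}{(1+\gamma)m}.
\]
The vector $(N_1,N_0,N_*,N)/m$ concentrates at $(p\theta,\,p(1-\theta),\,1-p,\,\theta)$, and any fixed deviation has probability exponentially small in $m$. To see this, write $\vartheta$ in terms of two independent Gamma variables and apply Chernoff's bound, then apply Hoeffding's inequality given $\vartheta$. Let $\mathcal T$ be the event, determined by $Y$, that
\[
A_1\ge p\theta m,\qquad A_0\ge A_1/\gamma^2,\qquad r\ge r_0:=\frac{1-p}{1+2\gamma}.
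\]
All three inequalities are strict at the point of concentration. Therefore
\begin{equation}\label{typical}
\Prob(\mathcal T^c)+\Prob\big(N>(1+\gamma)\theta m\big)\le Ce^{-cm}.
\end{equation}

\emph{The posterior characteristic function.} Given $Y$, the number $N-N_1$ of erased ones is beta-binomial with parameters $(N_*,A_1,A_0)$. Writing $[x^k]$ for the coefficient of $x^k$, this says
\[
\E[z^{N-N_1}\mid Y]=\frac{[x^{N_*}]\,(1-zx)^{-A_1}(1-x)^{-A_0}}{[x^{N_*}]\,(1-x)^{-A_0-A_1}}.
\]
On $\mathcal T$, both $N_*$ and $A_0+A_1$ are of order $m$. By Stirling's formula the denominator is then at least $c\,m^{-1/2}r^{-N_*}(1-r)^{-A_0-A_1}$. We bound the numerator by Cauchy's estimate on the circle $|x|=r$, using
\[
|1-re^{\ii\phi}|^2=(1-r)^2+r|1-e^{\ii\phi}|^2.
\]
With $v_0=r_0/(1-r_0)^2\le r/(1-r)^2$, we obtain on $\mathcal T$
\[
\big|\E[e^{\ii tN}\mid Y]\big|^2\le Cm\,\max_\phi\,
\big(1+v_0|1-e^{\ii(\phi+t)}|^2\big)^{-A_1}\big(1+v_0|1-e^{\ii\phi}|^2\big)^{-A_0}.
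\]
Let $t=\pi l/j$ with $1\le l\le2j-1$, and put $\sigma=2\sin(\pi/(2j))$. By the triangle inequality,
\[
|1-e^{\ii(\phi+t)}|+|1-e^{\ii\phi}|\ge|1-e^{\ii t}|\ge\sigma.
\]
So either the first term is at least $(1-\gamma)\sigma$, or the second is at least $\gamma\sigma$. In the second case, $A_0\ge A_1/\gamma^2$ and Bernoulli's inequality give $(1+v_0\gamma^2\sigma^2)^{A_0}\ge(1+v_0\sigma^2)^{A_1}$. In both cases, since $A_1\ge p\theta m$,
\begin{equation}\label{cf}
\big|\E[e^{\ii tN}\mid Y]\big|^2\le Cm\,e^{-\theta m\nu_j}\ \text{ on }\mathcal T,\qquad
\nu_j=p\log\big(1+v_0(1-\gamma)^2\sigma^2\big).
\end{equation}
As $j\to\infty$ we have $\nu_j\to0$ and $j\sqrt{\nu_j}\to\pi(1-\gamma)\sqrt{pv_0}$.

\emph{Choice of parameters.} Fix any $j$ so large that $\theta\nu_j$ is below the constant $c$ of~\eqref{typical}. Set
\[
m=\Big\lceil\frac{(1+\gamma)\log n}{\theta\nu_j}\Big\rceil,\qquad J=\min\{K,\lfloor d/m\rfloor\}.
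\]
By~\eqref{typical} and~\eqref{cf}, $\zeta^2\le Cj^2m\,n^{-1-\gamma}$, so $\sqrt n\,\zeta\to0$. By~\eqref{regime}, $J\to\infty$. The event $N\equiv j\bmod2j$ has probability at least $1/(4j)$. Conditionally on it, we therefore still have $N\le(1+\gamma)\theta m$ with probability $1-o(1)$. Lemma~\ref{lem:reduce} now gives
\[
\cR_2\ge(1-o(1))\,\frac{Lj}{2\sqrt{(1+\gamma)\theta m}}
=(1-o(1))\,\frac{L\,j\sqrt{\nu_j}}{2(1+\gamma)\sqrt{\log n}}.
\]
Let $n\to\infty$, then $j\to\infty$, and then $\gamma\to0$. Since $pv_0\to(1-p)/p=\beta$,
\[
\liminf_{n\to\infty}\ \sqrt{\log n}\;\cR_2\ge\frac{\pi L}2\sqrt\beta.
\]
This matches the upper bound and proves Theorem~\ref{thm:main}.\qed

\subsection{Proof of Proposition~\ref{prop}}

Take $g_1=g_2=0$, $g_3(r)=(r\wedge1)/2$ and $g_4(r)=1-(r\wedge1)$. For an unknown bit $c$, let $D_1$ be uniform on $\{0,1\}^d$ and put
\[
\xi=\Big(c+\sum_iD_{1,i}\Big)\bmod2,\qquad D_2=\mathbf 1,\qquad D_3=\xi\mathbf 1,\qquad D_4=0.
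\]
Every policy has $s_3=0$. With $x=\|a_3\|_q\wedge1$, its total reward is at most $x/2+1-(1-\xi)x$, with equality if $a_4=0$.

A policy that knows $c$ can stock $\mathbf 1$ at stage $1$, read $D_1$ from its sales, and choose $x=\xi$. Its value is $5/4$. If $c$ is uniform, then $\xi$ is independent of the history before stage $3$. Hence the two values of any fixed policy average to at most $1$.

On the event that some $M_i$ vanishes, an episode has the same law for both values of $c$. The two dataset laws are therefore within $np^d$ in total variation. Values lie in $[0,3/2]$, so the learner's expected value, averaged over $c$, is at most $1+\frac34np^d$.\qed

\begin{thebibliography}{99}\small

\bibitem[Akhiezer(1956)]{akhiezer}
N.~I. Akhiezer. \emph{Theory of Approximation}. Ungar, 1956.

\bibitem[Andoni(2017)]{andoni}
A.~Andoni. High frequency moments via max-stability. In \emph{ICASSP}, 2017.

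\bibitem[Boas(1954)]{boas}
R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Bun and Steinke(2016)]{bun}
M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem[Cai and Low(2011)]{cai}
T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39, 2011.

\bibitem[Cong et~al.(2026)]{cong}
L.~Cong, G.~Gan, H.~Qin, and Z.~Yan. Privacy preserving reinforcement learning with one-sided feedback. arXiv:2605.18246, 2026.

\bibitem[Dedecker and Michel(2013)]{dedecker}
J.~Dedecker and B.~Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. arXiv:1302.6103, 2013.

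\bibitem[Dvir et~al.(2012)]{dvir}
Z.~Dvir, A.~Rao, A.~Wigderson, and A.~Yehudayoff. Restriction access. In \emph{ITCS}, 2012.

\bibitem[Fan(1991)]{fan}
J.~Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics}, 19, 1991.

\bibitem[Gong and Simchi-Levi(2020)]{gong}
X.-Y. Gong and D.~Simchi-Levi. Provably more efficient Q-learning in the one-sided-feedback/full-feedback settings. Preprint, 2020.

\bibitem[Han et~al.(2026)]{han}
Y.~Han, X.~Fan, J.~Zhang, and Z.~Zhou. Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397, 2026.

\bibitem[Kumar and Mouchtaki(2026)]{kumar}
R.~Kumar and O.~Mouchtaki. What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842, 2026.

\bibitem[Learning with Erasures(2027)]{erasures}
\emph{Learning with Erasures}. Preprint, arXiv:2612.39885, January 2027.

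\bibitem[Lepski et~al.(1999)]{lepski}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.

\bibitem[McSherry and Talwar(2007)]{mcsherry}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Moitra and Saks(2013)]{moitra}
A.~Moitra and M.~Saks. A polynomial time algorithm for lossy population recovery. In \emph{FOCS}, 2013.

\bibitem[Polyanskiy et~al.(2017)]{psw}
Y.~Polyanskiy, A.~T. Suresh, and Y.~Wu. Sample complexity of population recovery. In \emph{COLT}, 2017. Numbering follows arXiv:1702.05574.

\bibitem[Qiao and Wang(2023)]{qiao}
D.~Qiao and Y.-X. Wang. Offline reinforcement learning with differential privacy. In \emph{NeurIPS}, 2023.

\bibitem[Qin et~al.(2026)]{qin}
H.~Qin, D.~Simchi-Levi, and R.~Zhu. Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380, 2026.

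\bibitem[Xie et~al.(2024)]{xie}
Y.~Xie, W.~Ma, and L.~Xin. VC theory for inventory policies. Preprint, 2024.

\end{thebibliography}
\end{document}
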